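# Residual Guessing Bias: How Much a Centered Network Can Favor One Class

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrained network may send most of a dataset to one class, an effect known as Initial Guessing Bias (IGB). On Gaussian data, the effect disappears when the representation entering the output layer is centered. We ask how much of it can survive centering when the data are arbitrary. For two classes and a representation of constant norm, the favored class receives at most two thirds of the data on average. The bound holds in every dimension and is attained only by three equal clusters at 120°. It follows that the geometric median is a minimax-optimal standardization offset, whereas the mean gives no guarantee. We also find the largest probability that two inputs receive the same guess, for three or more classes. Finally, we show that the first $n$ moments of normalized data determine the class fractions up to an expected error of order $1/n$. This rate is optimal. For infinitely wide ReLU networks, its constant is independent of dimension and depth.

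## 1 Introduction

Francazi et al. (2024) observed that the fraction $G_c$ of a dataset that an untrained network assigns to class $c$ can be far from uniform. For Gaussian data and a wide hidden layer, they trace the effect to one statistic: IGB is absent exactly when the hidden nodes average to zero over the data. This suggests centering as a remedy, and it motivates their measure $\gamma$ of the level of IGB.

Structured data and pre-trained backbones produce representations that are far from Gaussian. Such a representation can have $\gamma=0$ and still be split unevenly by almost every initialization. We call this ***residual guessing bias***, and we ask: ***how large can it be, if nothing is assumed about the data?*** Our contributions are the following.

- **Exact size of the residual bias.**
  - For two classes, $\gamma=0$ implies $\mathrm{Var}(G_0)\le 1/36$. We identify all cases of equality (Thm. 5.1).
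  - The same constant is the best guarantee that any standardization offset can give (Thm. 5.2).
  - For three or more classes, we find the worst case at every value of $\gamma$ (Thm. 5.3).
- **Decay with higher moments.**
  - Two datasets with the same moments up to degree $n$ have class fractions within $C/n$ of each other on average (Thm. 5.4). Classical approximation arguments give $C\min(d/n,\,n^{-1/2})$ in dimension $d$.
  - The rate $1/n$ is optimal, and it cannot be deduced from a variance bound (App. D.5).

## 2 Related work

### 2.1 Bias at initialization

The theory of IGB has been linked to mean-field signal propagation (Bassi et al., 2025) and extended to normalization layers (Francazi et al., 2025). The latter work finds that normalizing after the activation promotes a neutral initial state. These analyses use unstructured Gaussian inputs and study real data experimentally. Our bounds cover every data distribution.

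### 2.2 Random hyperplanes and moments

The closest earlier result appears in the analysis of Max-Bisection by Frieze and Jerrum (1997). If $D$ unit vectors sum to zero, a random hyperplane through the origin separates at least $\alpha_{GW}D^2/4$ pairs in expectation. Here $\alpha_{GW}\approx0.878$ is the constant of Goemans and Williamson (1995). Thm. 5.1 replaces it by the optimal constant $8/9$.

Bilyk, Dai and Matzke (2018) express the variance of the mass of a random hemisphere through the mean geodesic distance. They show that it vanishes exactly for symmetric measures. We solve the opposite extremal problem among centered measures, with an argument in the spirit of three-point bounds (Bachoc and Vallentin, 2008; Cohn and Woo, 2012).

Matching $n$ moments controls a fixed halfspace up to roughly $n^{-1/2}$, provided that one of the two distributions is regular (Diakonikolas et al., 2010; Gollakota et al., 2023). Jackson's theorem on the sphere (Newman and Shapiro, 1964) controls random halfspaces without regularity, but at rate $d/n$. Thm. 5.4 removes the factor $d$.

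## 3 Preliminaries

**Setting and main notation.** Fix a dataset and a backbone, trained or not. The backbone produces a nonzero representation $h\in\mathbb R^d$, with $d\ge2$. The outputs are $O_c=w_c\cdot h$ for $c=0,\dots,N_C-1$, where the $w_c$ are i.i.d. centered isotropic Gaussian vectors. The guess depends only on $u=h/|h|$, so we replace $h$ by $u$ and write $\chi$ for its distribution. The class fractions are
$$G_c=G_c(\chi)=\chi\{u:\ O_c(u)>O_{c'}(u)\text{ for all }c'\ne c\}.$$

**Two kinds of averages.** We write $\langle\cdot\rangle$ for averages over independent data points, and $\mathbb E$ and $\mathrm{Var}$ for averages over the weights. The variance ratio of Francazi et al. (2024), with its denominator averaged over the weights, is
$$\gamma=\frac{\mathrm{Var}\langle O_c\rangle}{\mathbb E\big[\langle O_c^2\rangle-\langle O_c\rangle^2\big]}=\frac{|\langle u\rangle|^2}{1-|\langle u\rangle|^2}.$$

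> **Definition 3.1 (Centered representation).** The representation is *centered* if $\langle u\rangle=0$, that is, if $\gamma=0$.

For independent $u,u'$, set $t=u\cdot u'$. Then $\langle t\rangle=|\langle u\rangle|^2=\gamma/(1+\gamma)$. With two classes, $u$ and $u'$ receive different guesses with probability $\arccos(t)/\pi$. Since $\mathbb EG_0=1/2$, this gives
$$\mathrm{Var}(G_0)=\frac14-\frac{\langle\arccos t\rangle}{2\pi}.\tag{1}$$

## 4 Origin of the residual bias: a first look

Three binary examples show what centering can and cannot do.

- **Symmetric data.** If $u$ and $-u$ have the same law, then $G_0=1/2$ almost surely.
- **Three clusters.** Let $\chi$ be uniform on three unit vectors at mutual angles of 120°. Then $\gamma=0$, but $G_0\in\{1/3,2/3\}$ almost surely.
- **Rare outliers.** Let $h=(1-\varepsilon)v$ with probability $\varepsilon$, and $h=-\varepsilon v$ otherwise. Then $\langle h\rangle=0$, but one class receives a fraction $1-\varepsilon$. Rescaling each node to unit variance changes nothing. The quantity that must be centered is the direction $u$.

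Inserting the linear bound $\arccos t\ge\frac\pi2\alpha_{GW}(1-t)$ into Eq. (1) gives $\mathrm{Var}(G_0)\le0.0304$ for centered data. This is all that follows from the mean of $t$. The sharp result needs a further constraint on the law of $t$, which we obtain from triples of data points.

## 5 Residual bias: size and decay

### 5.1 Two classes

> **Theorem 5.1 (The one-third law).** Let $N_C=2$. For every centered representation, in every dimension,
> $$\mathrm{Var}(G_0)\le\frac1{36},\qquad \mathbb E\max_cG_c\le\frac23 .$$
> Equality holds in either bound if and only if $\chi$ is uniform on three unit vectors at mutual angles of 120°.

Equivalently, two independent draws from a centered distribution on a sphere make an average angle of at least 80°. The proof (App. A) has two steps:

(A) Every centered distribution satisfies $\langle t^2\rangle+2\langle t^3\rangle\le1$.

(B) This constraint lets us replace the linear lower bound on $\arccos t$ by a cubic one, which touches it at $t=1$ and $t=-1/2$.

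**The effect of data pre-processing.** Suppose that the output layer receives $\xi+K$, where $\xi$ is a raw input or a feature vector. The offset $K$ may depend on the data distribution, but it is fixed before the output weights are drawn.

> **Theorem 5.2 (Optimal standardization).** Let $N_C=2$ and let the law of $\xi$ on $\mathbb R^d$ have no atoms. If $-K$ is a geometric median of $\xi$, both bounds of Thm. 5.1 hold. No rule for choosing $K$ has a better guarantee: for every $d\ge2$,
> $$\sup_{\xi}\inf_K\mathrm{Var}(G_0)=\frac1{36},\qquad\sup_\xi\inf_K\mathbb E\max_cG_c=\frac23,$$
> where the suprema run over atomless laws.

The proof is in App. B.

### 5.2 Three or more classes

We measure the bias by $Q=\mathbb E\sum_cG_c^2$, the probability that two independent inputs receive the same guess. A network without IGB has $Q=1/N_C$. For two classes, Thm. 5.1 reads $Q\le5/9$.

> **Theorem 5.3.** For every $N_C\ge3$ and every $\gamma\ge0$, the largest value of $Q$ among representations with variance ratio $\gamma$ is
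> $$1-\frac1{2(1+\gamma)}.$$
> It is attained by two antipodal clusters.

The proof is in App. C. Two equal antipodal clusters are perfectly neutral in a binary problem. With a third class, they become a worst centered representation.

### 5.3 Higher moments and deep architectures

Since the mean does not determine IGB, we ask how quickly further moments do. The next result applies to a random head on any backbone, through the moments of the representation. It also applies to an entire infinitely wide multi-layer perceptron (MLP), through the moments of its inputs.

> **Theorem 5.4 (Informal).** If two distributions $\chi,\chi'$ on the unit sphere have the same moments up to degree $n$, then
> $$\mathbb E\,|G_c(\chi)-G_c(\chi')|\le C/n .$$
> For a linear head, and for infinitely wide ReLU MLPs with or without max pooling, $C$ depends only on $N_C$.

The formal statement is Thm. D.1. As a special case, take a binary linear head and an odd $n\ge3$, and suppose that all odd moments of degree less than $n$ vanish. Comparing $\chi$ with its reflection through the origin gives
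$$\mathbb E\max_cG_c\le\frac12+\frac Cn .\tag{2}$$
The regular $n$-gon satisfies the hypothesis and has $\max_cG_c=\frac12+\frac1{2n}$. Thm. 5.1 says that it is exactly extremal for $n=3$.

The proof combines two effects. Diffuse data contribute little, because their contributions cancel. Concentrated data contribute little, because a small cluster is rarely cut by the decision boundary. We separate the two kinds of data with polynomial cutoffs, which preserve most of the matching moments, and repeat this inside each cluster.

## 6 Discussion

The criterion $\gamma=0$ keeps a precise meaning beyond Gaussian data. On normalized binary representations it no longer excludes IGB, but it limits the average split to 1/3 against 2/3. The geometric median enforces this limit on every atomless dataset, and in the worst case no offset does better.

Two questions remain open. We conjecture that the regular $n$-gon is exactly extremal in Eq. (2) for every odd $n$, but we prove this only for $n=3$. For two classes, the linear bound $Q\le1-\alpha_{GW}/(2+2\gamma)$ is attained by two clusters at the Goemans–Williamson angle once $\gamma$ exceeds about $0.184$. We do not determine the exact maximum for smaller positive $\gamma$.

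# Appendix

## A Proof of Thm. 5.1

### A.1 A constraint from triples

> **Lemma A.1.** If $\langle u\rangle=0$, then $\langle(1-t^2)(1+2t)\rangle\ge0$.

*Proof.* Draw $u_1,u_2,u_3$ independently. For $\{i,j,k\}=\{1,2,3\}$, put $t_i=u_j\cdot u_k$ and $y_i=1-t_i\ge0$. The Gram determinant of the three vectors is
$$\Delta=2\sum_{i<j}y_iy_j-\sum_iy_i^2-2y_1y_2y_3\ \ge0 .$$
Schur's inequality states that
$$S=\sum_iy_i^3+3y_1y_2y_3-\sum_{i\ne j}y_i^2y_j\ \ge0 .$$
Indeed, for $y_1\ge y_2\ge y_3$ one has $S=(y_1-y_2)^2(y_1+y_2-y_3)+y_3(y_1-y_3)(y_2-y_3)$. Expanding gives the identity
$$\sum_i(1-t_i)(1+2t_i)(1+t_i-t_j-t_k)=\sum_iy_i(3-2y_i)(y_j+y_k-y_i)=3\Delta+2S .$$
Given $u_j$ and $u_k$, the quantity $t_j+t_k=u_i\cdot(u_j+u_k)$ has mean zero. The average of the left side is therefore $3\langle(1-t^2)(1+2t)\rangle$, while the right side is nonnegative. ∎

### A.2 A cubic lower bound on the angle

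> **Lemma A.2.** Let $\eta=\frac23\big(\frac{4\pi}9-\frac2{\sqrt3}\big)=0.1610\ldots$ For $t\in[-1,1]$,
> $$\arccos t\ \ge\ \frac{4\pi}9(1-t)+\eta\,(1-t^2)(1+2t),$$
> with equality only at $t=-1/2$ and $t=1$.

*Proof.* Let $R$ be the left side minus the right side. Then $R(1)=R(-\frac12)=R'(-\frac12)=0$, and
$$R''(t)=-t(1-t^2)^{-3/2}+\eta(2+12t).$$
This is clearly positive on $[-\frac16,0]$. For $t=-s$ with $\frac16<s<1$, the bound $\eta<\frac16$ gives
$$R''(t)\ge s+\tfrac32s^3-\tfrac16(12s-2)=\tfrac32s^3-s+\tfrac13\ge\tfrac13-\tfrac{2\sqrt2}9>0 .$$
On $[0,1)$ the function $R''$ is concave, starts positive and tends to $-\infty$. It therefore changes sign once, at some $t_0>0$.

Thus $R$ is strictly convex on $[-1,t_0]$, so it is positive there except at $-\frac12$. On $[t_0,1]$ it is concave, with $R(t_0)>0=R(1)$, so it is positive except at $1$. ∎

### A.3 Conclusion

Average Lemma A.2, using $\langle t\rangle=0$ and Lemma A.1. This gives $\langle\arccos t\rangle\ge4\pi/9$, and Eq. (1) yields $\mathrm{Var}(G_0)\le\frac14-\frac29=\frac1{36}$. By Cauchy–Schwarz,
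$$\mathbb E\max_cG_c=\tfrac12+\mathbb E\,|G_0-\tfrac12|\le\tfrac23 .$$

Equality in either bound forces $t\in\{1,-\frac12\}$ almost surely, and hence for all pairs in the support. Four unit vectors with pairwise products $-\frac12$ would have a sum of negative squared norm, so there are at most three atoms. Their masses $\lambda_i$ satisfy $0=\langle t\rangle=\frac32\sum\lambda_i^2-\frac12$, which forces three masses equal to $\frac13$. The converse was noted in Sec. 4. ∎

## B Effect of data standardization

We prove Thm. 5.2.

**Upper bound.** A geometric median minimizes the convex, coercive function $z\mapsto\langle|\xi-z|-|\xi|\rangle$. In the absence of atoms, this function is differentiable, with gradient $-\langle(\xi-z)/|\xi-z|\rangle$. At a minimizer the directions are centered, and Thm. 5.1 applies.

**Lower bound.** Let $v_1,v_2,v_3$ be unit vectors with zero sum, and set
$$\xi_M=(1-e^{-MU})\,v_J,$$
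where $U$ is uniform on $[0,1]$ and $J$ is independent and uniform on $\{1,2,3\}$. We show that every sequence of offsets $K=-z_M$ has
$$\liminf_{M\to\infty}\mathbb E|2G_0-1|\ge\tfrac13 .$$
This implies both lower bounds.

Write $s_u=\operatorname{sign}((w_0-w_1)\cdot u)$, so that $2G_0-1=\langle s_u\rangle$. We have $\mathbb E|s_u-s_v|=\frac2\pi\arccos(u\cdot v)$. Hence $\mathbb E|2G_0-1|$ is Lipschitz in the Wasserstein distance, and so weakly continuous in the law of the directions. It suffices to examine subsequential limits of that law. There are two cases.

*Case 1: $z_M$ stays away from $v_1,v_2,v_3$.* Along a further subsequence, the limit is an equal mixture of three point masses. A sum of three signs has modulus at least one, so $|2G_0-1|\ge\frac13$.

*Case 2: $z_M\to v_1$, up to relabeling.* Pass to a subsequence on which
$$\min\{1,\,-M^{-1}\log|v_1-z_M|\}\to\lambda\in[0,1]$$
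and the direction of $v_1-z_M$ tends to some $e$. If $v_1-z_M=0$, its direction is chosen arbitrarily.

For $J=1$ we have $\xi_M-z_M=(v_1-z_M)-e^{-MU}v_1$. Its direction tends to $-v_1$ when $U<\lambda$, and to $e$ when $U>\lambda$. The other two clusters have limiting directions $a=(v_2-v_1)/\sqrt3$ and $b=(v_3-v_1)/\sqrt3$. In the limit,
$$3(2G_0-1)=s_a+s_b+\lambda s_{-v_1}+(1-\lambda)s_e .$$
The vectors $a,b$ make an angle $\pi/3$ and satisfy $a+b=-\sqrt3\,v_1$. With probability $\frac23$ we therefore have $s_a=s_b=s_{-v_1}$, and the modulus of the sum is at least $1+2\lambda$. Otherwise $s_a=-s_b$, and the modulus is at least $1-2\lambda$. Its expectation is thus at least $1+\frac23\lambda\ge1$. ∎

## C Extension to multi-class problems

We prove Thm. 5.3. Let $q_N(t)$ be the probability that two unit vectors with product $t$ receive the same guess among $N$ classes. Then $Q=\langle q_{N_C}(t)\rangle$. The upper bound follows once we show that $q_N(t)\le(1+t)/2$ for $N\ge3$. The cases $t=\pm1$ are immediate.

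**Reduction to three classes.** Write the outputs at the two points as $aS_c\pm bR_c$. Here $a=\sqrt{(1+t)/2}$, $b=\sqrt{(1-t)/2}$, and all $S_c,R_c$ are independent standard Gaussians. Ordering the classes so that $S_{(1)}>S_{(2)}>\cdots$, we get
$$q_N(t)=\mathbb P\big(b\,|R_1-R_j|<a\,(S_{(1)}-S_{(j)})\text{ for }j=2,\dots,N\big).$$
Keep only the conditions $j=2,3$.

Write $S_c=f(E_c)$, where the $E_c$ are standard exponentials and $f$ is the inverse of $x\mapsto-\log\mathbb P(S_c>x)$. The Gaussian tail is log-concave, so $f$ is increasing and concave. For $N>3$, the three largest exponentials are distributed as the fourth largest plus three independent exponentials, put in order. By concavity, this common shift can only reduce the two gaps $S_{(1)}-S_{(j)}$. Hence $q_N\le q_3$.

**Three classes.** The known formula (de Klerk et al., 2004) is
$$q_3(t)=\frac13+\frac3{4\pi^2}\big(x^2-y^2\big),\qquad x=\arccos(-t),\quad y=\arccos(t/2).$$
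For $t\le0$ we have $x\le\pi/2$ and $y\le2\pi/3$, so
$$q_3'(t)=\frac3{4\pi^2}\Big(\frac{2x}{\sin x}+\frac y{\sin y}\Big)\le\frac3{4\pi^2}\Big(\pi+\frac{4\pi}{3\sqrt3}\Big)<\frac12 .$$
Since $q_3(-1)=0$, the claim holds on $[-1,0]$. By Mehler's formula, $q_3$ is a power series with nonnegative coefficients, so it is convex on $[0,1]$. The values $q_3(0)=\frac13$ and $q_3(1)=1$ then give the claim on $[0,1]$.

**Sharpness.** Antipodal clusters of masses $\lambda$ and $1-\lambda$ have $\langle t\rangle=(2\lambda-1)^2$ and $Q=\lambda^2+(1-\lambda)^2=(1+\langle t\rangle)/2$. Every $\gamma$ arises in this way. ∎

## D Higher moments

> **Theorem D.1.** Let the outputs $O_c$ be independent centered Gaussian processes on $S^{d-1}$ with covariance $\kappa(u\cdot v)$. Assume that $\kappa$ is a power series with nonnegative coefficients, that $\kappa(1)=1$, and that $\kappa'(1)\le\Lambda$. If $\chi$ and $\chi'$ give the same average to every polynomial of degree at most $n$, where $n\ge1$, then
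> $$\mathbb E\,|G_c(\chi)-G_c(\chi')|\le C/n,$$
> with $C$ depending only on $N_C$ and $\Lambda$.

A linear head has $\kappa(t)=t$. For an infinitely wide MLP with zero biases, $\kappa$ is a composition of normalized layer kernels, each with nonnegative coefficients (Daniely et al., 2016). A node $U(Z)$ with standard Gaussian pre-activations $Z$ contributes the factor $\mathbb E|\nabla U|^2/\mathbb EU^2$ to $\kappa'(1)$.

For $U=\max(0,Z_1,\dots,Z_k)$, the numerator is $\mathbb P(U>0)$. Conditioning on the signs of the $Z_j$ shows that the denominator is at least as large. ReLU MLPs therefore admit $\Lambda=1$ at every depth and pooling size.

**Notation.** Constants $C$ depend only on $N_C$ and $\Lambda$. Balls $B(v,\rho)$ are closed and Euclidean. Let $I(u)$ be the indicator that $u$ is assigned to class 0. For a signed measure $\nu$ on the sphere, set
$$F_\nu=\int I\,d\nu,\qquad\|\nu\|_{v,r}=\int\Big(1+\big(|u-v|/r\big)^{16}\Big)\,d|\nu|(u).$$
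Let $\mathcal M_m$ be the set of signed measures that annihilate all polynomials of degree at most $m$. We must bound $\mathbb E|F_\nu|$ for $\nu=\chi-\chi'\in\mathcal M_n$.

### D.1 Stability of the guess

Define the margin $\delta(v)=\min_{c\ne0}|O_0(v)-O_c(v)|/\sqrt2$.

> **Lemma D.2.** For all $\tau>0$ and $k_0\ge1$:
>
> (a) $\mathbb P(\delta(v)\le\tau)\le C\tau$.
>
> (b) $\mathbb P(I(u)\ne I(v),\ \delta(v)>\tau)\le C|u-v|^A\tau^{1-A}$ for $A\in\{1,16\}$. In particular, $\mathbb P(I(u)\ne I(v))\le C|u-v|$.
>
> (c) $\mathbb E\,I(u)I(v)=\sum_ka_k(u\cdot v)^k$, where $a_k\ge0$ and $\sum_ka_k\min(1,k/k_0)\le Ck_0^{-1/2}$.

*Proof.* Part (a) is a union bound over standard Gaussian variables.

For (b), the event requires a class $c$ for which $X=(O_0-O_c)(v)/\sqrt2$ and $Y=(O_0-O_c)(u)/\sqrt2$ satisfy $XY\le0$ and $|X|>\tau$. Then $|X+Y|\le|X-Y|$ and $|X-Y|>\tau$. The variables $X-Y$ and $X+Y$ are independent, with variances $\sigma^2$ and $4-\sigma^2$, where
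$$\sigma^2=2\big(1-\kappa(u\cdot v)\big)\le\Lambda|u-v|^2 .$$
If $\sigma^2\le2$, the density of $X+Y$ is below $\frac12$. The probability is then at most $\mathbb E\big[|X-Y|;\,|X-Y|>\tau\big]\le C\sigma^A\tau^{1-A}$. If $\sigma^2>2$, Markov's inequality gives $C\sigma^{A-1}\tau^{1-A}\le C\sigma^A\tau^{1-A}$. Sum over $c$.

For (c), Mehler's formula expands the expectation in powers of $\kappa(u\cdot v)$ with nonnegative coefficients. This gives the stated series. By (b),
$$2\sum_ka_k(1-t^k)=\mathbb E(I(u)-I(v))^2\le C\sqrt{1-t},\qquad t=u\cdot v .$$
Take $t=1-1/k_0$, for which $1-t^k\ge\frac12\min(1,k/k_0)$. ∎

The next two lemmas use a parameter $T$ with $2^{10}\le T\le n^{1/10}$, and the radius $\rho=T^8/n$.

### D.2 Diffuse data

> **Lemma D.3.** Let $\nu\in\mathcal M_{n/2}$ satisfy $\|\nu\|_{v,\,T^{10}/n}\le1$ for some $v$. If $|\nu|(B(u,\rho))\le T^{-12}$ for every $u$ on the sphere, then $\mathbb E|F_\nu|\le CT^{-1/4}/n$.

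*Proof.* We have $\mathbb EF_\nu^2=\sum_{k\ge1}a_kJ_k$, where $J_k=\iint(u\cdot u')^k\,d\nu\,d\nu$. We bound $J_k$ in two ways.

First, $t^k$ is the average of $\cos(S_k\arccos t)$, where $S_k$ is a sum of $k$ independent random signs. This is the Chebyshev expansion used by Newman and Rivlin (1976). The terms with $|S_k|\le n/2$ are polynomials annihilated by $\nu$, and the others are bounded by one. Hoeffding's inequality gives
$$|J_k|\le2e^{-n^2/(8k)}\le C(k/n^2)^{12}.$$

Second, $|u\cdot u'|\le1-\rho^2/2$ unless $u'\in B(u,\rho)\cup B(-u,\rho)$. Hence
$$|J_k|\le2T^{-12}+e^{-k\rho^2/2}.$$

Put $k_0=n^2/T$, so that $k_0\rho^2=T^{15}$. Using the first bound for $k\le k_0$ and the second for $k>k_0$, we get $|J_k|\le CT^{-12}\min(1,k/k_0)$. Lemma D.2(c) then gives
$$\mathbb EF_\nu^2\le CT^{-23/2}/n .$$

Let $\tau=T^{11}/n$. By Cauchy–Schwarz and Lemma D.2(a),
$$\mathbb E\big[|F_\nu|;\,\delta(v)\le\tau\big]\le CT^{-1/4}/n .$$
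Since $\nu$ has total mass zero, $F_\nu=\int(I(u)-I(v))\,d\nu(u)$. By Lemma D.2(b),
$$\mathbb E\big[|F_\nu|;\,\delta(v)>\tau\big]\le C\tau^{-15}(T^{10}/n)^{16}=CT^{-5}/n .\qquad∎$$

### D.3 Isolating the clusters

> **Lemma D.4.** Let $\nu$ have total variation at most one. There are points $v_1,\dots,v_M$ and polynomials $p_0,\dots,p_M$ of degree at most $26n/T$, nonnegative on the sphere and summing to one, such that:
>
> (a) $|p_0\nu|(B(u,\rho))\le T^{-12}$ for every $u$ on the sphere;
>
> (b) $\sum_{i\ge1}\|p_i\nu\|_{v_i,\,T^9/n}\le1+CT^{-2}$.

Removing the clusters one at a time would cost too much degree. We remove them together, using the square-root saving familiar from polynomial approximations of OR (Nisan and Szegedy, 1994).

*Proof.* Define a polynomial $P_l$ of degree at most $8l$ by
$$P_l(\sin^2\theta)=\Big(\frac{\sin l\theta}{l\sin\theta}\Big)^{16}.$$
On $[0,1]$ it satisfies
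$$0\le P_l(x)\le\min\{1,(l^2x)^{-8}\},\qquad1-P_l(x)\le3l^2x.\tag{3}$$
For the last bound, note that $P_l$ is the eighth power of $l^{-2}\sum_{a,b=1}^l\cos(2(a-b)\theta)$. This quantity is at least $1-l^2x/3$, because $1-\cos2k\theta\le2k^2\sin^2\theta$.

Call a point $u$ *heavy* if $|\nu|(B(u,\rho))>T^{-12}$. Choose a maximal family $v_1,\dots,v_M$ of heavy points at mutual distances greater than $2\rho$. Their $\rho$-balls are disjoint, so $M\le T^{12}$. By maximality, the $\rho$-ball around any heavy point lies in some $B(v_i,3\rho)$.

Let $l=\lceil1/(10\rho)\rceil\le1/(5\rho)$ and $j=\lceil T^7\rceil\le2T^7$. Set
$$\varphi_i(u)=P_l\Big(\frac{1-u\cdot v_i}2\Big),\quad\psi=\sum_i\varphi_i,\quad p_0=P_j(T^{-12}\psi),\quad p_i=\varphi_i\,\frac{1-p_0}{\psi}.$$
Each $p_i$ is a polynomial, because $P_j(0)=1$. All degrees are at most $64jl\le26n/T$. Since $0\le T^{-12}\psi\le1$, the polynomials are nonnegative, and they sum to one by construction.

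On the sphere, $(1-u\cdot v_i)/2=|u-v_i|^2/4$. Eq. (3) therefore gives
$$\varphi_i\ge\tfrac12\ \text{ on }B(v_i,3\rho),\qquad\varphi_i(u)\le\Big(\frac{20\rho}{|u-v_i|}\Big)^{16},\qquad p_i\le12\,T^2\varphi_i .$$

For (a), there is nothing to prove unless $u$ is heavy. In that case $\psi\ge\frac12$ on $B(u,\rho)$, so $p_0\le(T^2/2)^{-8}\le T^{-12}$ there.

For (b), note that $T^9/n=T\rho$. The sum is thus at most $1+T^{12}\cdot12T^2\cdot(20/T)^{16}$. ∎

### D.4 Proof of Thm. D.1

Let $\beta(m,r)$ be the supremum of $\mathbb E|F_\nu|$ over all $\nu\in\mathcal M_m$ such that $\|\nu\|_{v,r}\le1$ for some $v$. For $m\ge0$ such measures have total mass zero, so Lemma D.2(b) gives
$$\beta(m,r)\le Cr.\tag{4}$$

Now take $r=T^{10}/n$, and decompose $\nu=p_0\nu+\sum_{i\ge1}p_i\nu$ by Lemma D.4. Every piece lies in $\mathcal M_{m-26n/T}$. If $m-26n/T\ge n/2$, then Lemma D.3 applies to $p_0\nu$, and we obtain
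$$\beta\Big(m,\frac{T^{10}}n\Big)\le(1+CT^{-2})\,\beta\Big(m-\frac{26n}T,\frac{T^9}n\Big)+\frac{CT^{-1/4}}n.\tag{5}$$

Set $T_0=n^{1/10}$ and $T_{s+1}=T_s^{9/10}$. Let $s_*$ be the first index with $T_{s_*}<2^{10}$. For $s<s_*$ we have $T_{s+1}\le T_s/2$. Consequently $\sum_{s<s_*}T_s^{-1/4}$ is bounded by an absolute constant, and
$$26\sum_{s<s_*}T_s^{-1}\le\frac{26}{512}<\frac12 .$$
Starting from $m=n$, we may therefore apply Eq. (5) at every step $s<s_*$. The product of the factors $1+CT_s^{-2}$ is bounded. Finishing with Eq. (4),
$$\beta(n,1)\le C\,\frac{T_{s_*}^{10}}n+\frac Cn\le\frac Cn .$$
Since $\|\chi-\chi'\|_{v,1}\le2(1+2^{16})$, the theorem follows. ∎

### D.5 Sharpness

Consider a binary linear head.

**The rate $1/n$ is optimal.** For odd $n$, a regular $n$-gon on a great circle and its reflection share all moments of degree less than $n$. Their values of $G_0$ differ by exactly $1/n$ almost surely.

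**The root mean square error can be of order $n^{-1/2}$.** Parametrize a great circle by $\theta$. Let $V$ be the de la Vallée-Poussin kernel that reproduces trigonometric polynomials of degree $n$. It has degree at most $2n$ and $\|V\|_1\le3$, so $\|V'\|_1\le6n$ by Bernstein's inequality. With $\varepsilon=1/(12n)$, define
$$\nu=\delta_0-\delta_\varepsilon-\big(V(\theta)-V(\theta-\varepsilon)\big)\,d\theta\ \in\mathcal M_n ,$$
where $\delta_0,\delta_\varepsilon$ are point masses. The continuous part has total variation at most $\frac12$. With probability $\varepsilon/\pi$ the two atoms receive different guesses, and then $|F_\nu|\ge\frac12$.

Normalizing the positive and negative parts of $\nu$ gives $\chi,\chi'$ with matching moments and $\mathbb E(G_0(\chi)-G_0(\chi'))^2\ge c/n$, for an absolute $c>0$. A bound on the second moment alone therefore cannot prove Thm. D.1.

## E Limitations

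Thms. 5.1–5.3 concern a Gaussian output layer on a fixed representation. They do not cover recalibrating the output biases after the weights are drawn. Thm. D.1 covers entire MLPs only at infinite width and for inputs of equal norm. Its constant is very large and has not been optimized. All results concern initialization and make no claim about training.
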